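# The Limits of Rehearsal in Continual Learning: A Factor-Two Barrier, a Sharp Similarity Threshold, and the Optimal Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal lets a continual learner train again on stored samples. Theory for overparameterized linear models has compared a few rehearsal strategies, but has not determined what the best strategy can achieve. We study all ways of ordering, grouping and repeating stored samples, with Gaussian features and sample sizes proportional to the dimension. First, no schedule of task buffers has generalization error below the smaller of two values: the error of the untrained model, and twice the error of the best shared model. This barrier holds with unlimited memory. Second, without label noise and at almost every total sample size below the dimension, some such schedule improves on no rehearsal if and only if the mean task similarity exceeds $1/2$. Third, just above this threshold the unique optimal schedule of fixed buffers is a single final pass from the newest buffer to the oldest. As overparameterization grows, this pass remains optimal for similarities approaching one. The proofs represent sample reuse by a Markov chain that runs backward through the schedule.

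## 1 Introduction

Continual learning (CL) trains one model on a stream of tasks. A standard defence against forgetting is *rehearsal*, in which the learner keeps some old samples and trains on them again. Deng et al. (2025) showed that the way memory is used matters. In overparameterized linear regression, they compared **concurrent rehearsal**, which fits old and new data together, with **sequential rehearsal**, which revisits the old tasks one at a time after each new task. The second method wins on dissimilar tasks. They proposed a hybrid of the two and left the design of the rehearsal order open.

Two difficulties separate this comparison from a theory of optimal rehearsal. 1) *Stored samples are not fresh.* Their analysis draws new memory samples at every use, whereas a real buffer has already shaped the model. 2) *There are infinitely many schedules.* A learner may revisit any combination of buffers, in any order, any number of times. Even an exact formula for each schedule would leave the following unanswered.

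*Question: Over all ways of rehearsing stored samples, how small can the generalization error be, and which schedule attains the minimum?*

Consider $T$ tasks with $n$ samples each in dimension $p$. Let $\rho$ be their mean similarity and $G^*$ the error of the best shared model, scaled so that the untrained model has error one. Our contributions are the following.

(1) We prove a **factor-two barrier**. Every schedule of task buffers has error at least $\min\{1,2G^*+\sigma^2\}$, where $\sigma^2$ is the label noise. Schedules of arbitrary batches obey the same bound up to $O(n/p)$. On long noiseless streams, the gain from the best schedule of task buffers is exponentially small in $T$.

(2) We find a **sharp threshold**. Without noise, and for $Tn/p\le\max\{1/3,1-2/T\}$, some schedule of task buffers improves on no rehearsal if and only if $\rho>1/2$. The threshold does not depend on $T$ or on the memory size.

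(3) We identify an **optimal schedule** above the threshold. *Reverse rehearsal* waits until the last task and then visits each buffer once, newest first. It beats every other schedule of fixed buffers on an explicit interval of similarities starting at $1/2$. When the buffers hold a constant fraction of the data, it is optimal up to $\rho=1-O(Tn/p)$.

## 2 Related Work

**Empirical studies in CL.** Rehearsal is effective even with small buffers (Chaudhry et al., 2019; Rolnick et al., 2019). Deng et al. (2025) report gains from hybrid rehearsal in deep networks. Replay in reverse order has been observed in the hippocampus (Foster & Wilson, 2006).

**Theoretical studies in CL.** Evron et al. (2022) related continual regression to alternating projections, and Lin et al. (2023) computed its errors without memory. Banayeeanzade et al. (2025) analyzed concurrent rehearsal, including its dependence on stored samples. Mahdaviyeh et al. (2025) and He et al. (2026) showed that particular rehearsal rules can do harm. Mori et al. (2025) optimized replay protocols for online learning by control theory. Karpel et al. (2026) showed that regularization removes the error floor of memoryless training. Our results show that changing the rehearsal schedule does not remove it.

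**Sample reuse in optimization.** Our training steps are block Kaczmarz steps. Needell (2010) bounded the noise floor of randomized Kaczmarz. Lok et al. (2024) and De Sa et al. (2026) analyzed specific sample orders in high dimension. A forward pass followed by a backward pass is the symmetric Kaczmarz sweep (Björck & Elfving, 1979), and also appears in FlipFlop (Rajput et al., 2022). What is new here is its optimality among all schedules.

The limiting equations we start from are of the type found in dynamical mean-field theory (Celentano et al., 2021; Gerbelot et al., 2024), and our derivation is a standard leave-one-out argument. The connection between matrix inverses and hitting probabilities is classical (Dellacherie et al., 2014). Our main technical step is to show that every schedule has this structure, and to turn it into inequalities that hold for all schedules.

## 3 Problem Setting

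**Data Model.** There are $T\ge2$ tasks. A sample of task $t$ satisfies
$$y=x^\top w_t^*+z,\qquad x\sim\mathcal N(0,I_p),\quad z\sim\mathcal N(0,\sigma^2),$$
with all features and noises independent. The Gram matrix of the ground truths does not depend on $p$. We normalize it and define the *similarity* $\rho$ by
$$\frac1T\sum_t\|w_t^*\|^2=1,\qquad \rho=\frac1{T(T-1)}\sum_{t\ne s}\langle w_t^*,w_s^*\rangle .$$

The results hold in either of two settings:

- The tasks are *equidistant*: the ground truths are unit vectors with all pairwise inner products equal to $\rho$. This covers the simulations and the orthonormal example of Deng et al. (2025).
- The ground truths are arbitrary and arrive in uniformly random order.

**Dataset.** Task $t$ has a dataset $\mathcal D_t$ of $n$ samples. We let $p\to\infty$ with $n/p\to\alpha\in(0,1)$, and call $\lambda=T\alpha$ the *load*. The *mass* of a set of samples is the limit of its size divided by $p$.

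**Memory.** Rehearsal reuses the original samples and labels. The stored subsets are chosen independently of the data.

**Performance metric.** For the final model $w_K$, the generalization error is
$$G=\lim_{p\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|w_K-w_t^*\|^2 .$$
The zero model has error $1$. The best shared model is the mean of the ground truths, with error
$$G^*=(1-\rho)(1-1/T).$$
We optimize $G$ rather than forgetting, since a schedule can lower forgetting by making its intermediate models worse.

## 4 Reverse Rehearsal vs. General Rehearsal Schedules

**General schedules.** A *schedule* is a sequence $S_1,\dots,S_K$ of sets of samples, each of mass less than one, that together cover the data. Starting from $w_0=0$, each step trains to convergence:
$$w_k=\arg\min_w\|w-w_{k-1}\|^2\quad\text{s.t.}\quad x_i^\top w=y_i\ \text{ for all } i\in S_k .$$

Samples that share a task and are used at the same steps form a *group* $g$. It has a task $t(g)$, a mass $\alpha_g>0$ and a set of steps $I_g\subseteq[K]$. These quantities and the length $K$ are arbitrary, but fixed as $p\to\infty$.

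**Task-level schedules.** A schedule is *task-level* if its steps are nonempty and two conditions hold.

1. The tasks enter one at a time, in order, each with its whole dataset.
2. For each $t$, the nonempty sets $S_k\cap\mathcal D_t$ are nested and decreasing in $k$. Each is either $\mathcal D_t$ or has mass less than $1-\alpha$.

Thus each task has one buffer, which may shrink over time. The mass condition corresponds to the usual assumption $p>n+M$ for memory size $M$. Concurrent, sequential and hybrid rehearsal are task-level when run on stored samples. So is *no rehearsal*, the schedule $\mathcal D_1,\dots,\mathcal D_T$, whose error we call $G_0$.

**Fixed buffers and reverse rehearsal.** Fix buffers $\mathcal M_t\subseteq\mathcal D_t$ of mass $\mu>0$, with $\mu=\alpha$ or $\mu<1-\alpha$. A *fixed-buffer schedule* is a task-level schedule in which each step uses a union of some of $\mathcal M_1,\dots,\mathcal M_{t-1},\mathcal D_t$, where $t$ is the newest task. *Reverse rehearsal* is
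$$\mathcal D_1,\ \mathcal D_2,\ \dots,\ \mathcal D_T,\ \mathcal M_{T-1},\ \dots,\ \mathcal M_1 .$$
A step with $S_k\subseteq S_{k-1}$ does not change the model and is called *idle*. Uniqueness statements ignore idle steps.

**Entanglement.** The *span* of a task is the closed interval from its first to its last use. Two tasks are *entangled* if each is used within the span of the other. Concurrent rehearsal always entangles tasks. Sequential rehearsal does so for $T\ge3$, since it begins $1,2,1,3,1,2$. Reverse rehearsal has no entangled pair.

## 5 Main Results

We first bound the error of every schedule. We then determine when rehearsal helps and which schedule is best. Throughout, $a_0=(1-\alpha)^T$.

### 5.1 A Barrier for Every Schedule

**Theorem 5.1.** *For every schedule, the limit $G$ exists and*
$$G=2G^*+(2\rho-1)\,b+(1-\rho)\Big(\Delta+\frac{2a}{T}\Big)+\sigma^2\zeta ,\tag{1}$$
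*where $a,b,\Delta,\zeta$ depend only on the schedule. They satisfy*
$$0\le b\le\min\{a,e^{-\lambda}\},\qquad \zeta\ge1-b,\qquad \Delta\ge-2\alpha(1-b).$$
*For a task-level schedule, $b\le a_0$ and $\Delta\ge0$. Moreover, $\Delta=0$ if and only if no two tasks are entangled, and in that case $a=a_0$.*

Here $b$ is the error that would remain if the tasks were identical and noiseless. Rehearsal can reduce it. The term $\Delta$ is the additional interference between tasks, and no task-level schedule can make it negative.

**Theorem 5.2 (Factor-two barrier).** *Every task-level schedule satisfies*
$$G\ \ge\ b+(1-b)(2G^*+\sigma^2)\ \ge\ \min\{1,\,2G^*+\sigma^2\}.\tag{2}$$
*Every general schedule satisfies (2) with $2G^*$ replaced by $2G^*-2\alpha(1-\rho)$. If $\sigma=0$, no rehearsal attains the first bound in (2), and every task-level schedule has*
$$G\ge G_0-(1-\alpha)^T .$$

The barrier is not caused by a lack of information. The running average of $y_ix_i$ stores no samples and has error $G^*+(1+\sigma^2)/\lambda$, which approaches $G^*$ on long streams.

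For equidistant tasks, the realized error converges to $G$ in probability (Lemma A.2). The lower bounds therefore also apply to any rule that inspects the data and chooses from a fixed finite family of schedules. This includes the similarity-based hybrid of Deng et al. (2025).

**Outline of Proof of Theorem 5.1.** We show that the limiting influence of step $j$ on step $k$ is proportional to the probability that a certain Markov chain, started at $k$, visits $j$. The correlations of the iterates then solve a linear equation whose inverse preserves entrywise nonnegativity. We construct a reference matrix with unit diagonal that solves a similar equation. For task-level schedules, the difference between the two right-hand sides is nonnegative by a comparison of hitting probabilities. This gives $\Delta\ge0$. Appendices A and B contain the details.

### 5.2 When Rehearsal Helps and Which Schedule Is Best

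In this subsection $\sigma=0$. Subtracting the error of no rehearsal from (1) gives
$$G-G_0=(1-2\rho)(a_0-b)+(1-\rho)\Big[\Delta-\frac2T(a_0-a)\Big].\tag{3}$$

**Two-task Case ($T=2$):** Take $\mu=\alpha<1/2$. The formulas in Appendices D and E give
$$G^{(\mathrm{reverse})}-G_0=(1-2\rho)\alpha^2(1-\alpha)^2,$$
$$G^{(\mathrm{concurrent})}-G_0=(1-2\rho)\alpha^2+(1-\rho)\alpha^2\frac{1+2\alpha}{1-2\alpha}.$$
For small $\alpha$ the first terms nearly agree, but the entangled schedule pays an extra cost.

**General Case ($T\ge2$):** The next lemma shows that every entangled pair pays such a cost, whatever the rest of the schedule does. Define
$$\lambda_T=\max\Big\{\frac13,1-\frac2T\Big\},\qquad \kappa=\frac{(1-\lambda)(1-2\alpha)}{1-\alpha},\qquad c_0=2\Big(\kappa-\frac1T\Big)(1-\lambda)^3 .$$

**Lemma 5.3.** *If $\lambda\le\lambda_T$, then $c_0>0$ and every task-level schedule satisfies*
$$\Delta-\frac2T(a_0-a)\ \ge\ c_0\sum_{\{t,s\}\ \mathrm{entangled}}\mu_t\mu_s ,$$
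*where $\mu_t$ is the mass of task $t$ at its last use.*

Schedules without entanglement can be optimized at every load.

**Proposition 5.4.** *Among fixed-buffer schedules with no entangled pair, reverse rehearsal is the unique minimizer of $b$. Its value is*
$$b_{\rm rev}=(1-\alpha)^{2T}\Big[1+\frac{\alpha}{1-\alpha}\sum_{j=0}^{T-1}\Big(\frac{1-\mu}{1-\alpha}\Big)^j\Big]<a_0 ,$$
*and its error is $G_{\rm rev}=G_0-(2\rho-1)(a_0-b_{\rm rev})$.*

**Theorem 5.5 (Sharp threshold).** *Let $\sigma=0$.*

1. *If $\rho>1/2$, reverse rehearsal has $G<G_0$ at every load and buffer size.*
2. *If $\rho\le1/2$ and $\lambda\le\lambda_T$, every task-level schedule has $G\ge G_0$. The inequality is strict if two tasks are entangled.*
3. *If $\rho\le\frac12-\frac1{2(T-1)}$, every task-level schedule has $G\ge G_0$ at every load.*

For equidistant tasks, the threshold is an angle of $60^\circ$. Orthonormal tasks fall under part 3 for every $T$. In the example that Deng et al. (2025) use to separate their two methods, the best task-level use of stored samples is therefore not to rehearse.

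**Theorem 5.6 (Optimal schedule).** *There is an absolute constant $C$ such that the following holds. Let $\sigma=0$ and $\rho>1/2$. Reverse rehearsal is the unique minimizer of $G$ among all fixed-buffer schedules, of any length, under either condition:*

1. *$\lambda\le\lambda_T$ and $(2\rho-1)(b_{\rm rev}-1+\lambda)<(1-\rho)c_0\mu^2$;*
2. *$1-\rho\ge C\lambda\,\alpha/\mu$.*

Condition 1 gives an explicit interval of similarities for every load up to $\lambda_T$. Condition 2 covers almost all similarities above $1/2$ when $\lambda\alpha/\mu$ is small, uniformly in $T$.

**Remark.** The constant $C$ from our proof is very large and has not been optimized. The order of condition 2 is sharp for full buffers. If $\mu=\alpha$, $\lambda$ is sufficiently small and $1-\rho\le\lambda/5$, then concurrent rehearsal beats reverse rehearsal (Appendix E).

## 6 Implications on Practical CL

The results suggest three design principles, which we have not tested on deep networks.

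**Compare with no rehearsal.** On dissimilar tasks, one rehearsal method can outperform another only because it does less harm.

**Rehearse once, in reverse.** If only the final model matters, reverse rehearsal needs $T-1$ revisits, against $T(T-1)/2$ for sequential rehearsal. It also needs no pairwise similarity estimates.

**Change the update to pass the barrier.** Theorem 5.2 concerns steps that fit their data exactly. Neither more memory nor more repetition removes the barrier, but a different update rule can.

## 7 Conclusion

We bounded the error of every rehearsal schedule with stored samples, located the similarity at which task-level rehearsal starts to help, and proved that reverse rehearsal is optimal in two regimes above that threshold. The results assume isotropic Gaussian features and a schedule length fixed as the dimension grows. The threshold and optimality theorems also assume noiseless labels. For similar tasks outside the conditions of Theorem 5.6, the optimal schedule remains open.

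---

# Supplementary Materials

## A Supporting Lemmas

Inequalities between matrices are entrywise. In $\mathbb R^K$, let $e_k$ be the unit vectors, with $e_0=0$, and let $\mathbf 1$ be the all-ones vector. Put $J=\mathbf 1\mathbf 1^\top$ and $J_0=J-I$. Let $D$ be the difference matrix, with rows $(e_k-e_{k-1})^\top$.

We write $g\ni k$ for $k\in I_g$, and $g\sim h$ for $t(g)=t(h)$. Set $q_k=1-\sum_{g\ni k}\alpha_g>0$.

For a lower triangular $Y$ with nonzero diagonal, let $\Gamma_g(Y)$ be the inverse of its principal submatrix on $I_g$, padded with zeros. Consider the equation
$$R^{-1}=D+\sum_g\alpha_g\Gamma_g(R),\qquad R\text{ lower triangular},\quad R_{kk}=q_k .\tag{4}$$
Given a solution, write $\Gamma_g=\Gamma_g(R)$, $H_g=R\Gamma_g$ and $\bar H=\sum_g\alpha_gH_g$. Lemmas A.1 and A.2 also allow empty steps and tasks of unequal mass.

**Lemma A.1 (Backward chain).** *Equation (4) has at most one solution. For a solution, $P=I-\operatorname{diag}(q_1,\dots,q_K)R^{-1}$ is strictly lower triangular and nonnegative, with row sums at most one. Its rows satisfy*
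$$P_k=q_ke_{k-1}^\top+P_k\sum_{g\ni k}\alpha_gH_g .\tag{5}$$
*Consider the Markov chain with transition matrix $P$, killed with the remaining probability. If $\nu_{kj}$ is the probability that it visits $j$ when started at $k$, then $R_{kj}=q_j\nu_{kj}$. Moreover, $(H_g)_{kj}$ is the probability that it first enters $I_g$ at $j$. The starting point counts as visited.*

*Proof.* Row $k$ of $H_g$ is $e_k^\top$ when $k\in I_g$. Also $(I-P)H_g=\operatorname{diag}(q_1,\dots,q_K)\Gamma_g$. Hence row $k$ of $H_g$ is $P_kH_g$ when $k\notin I_g$, and row $k$ of $\Gamma_g$ is $(e_k^\top-P_kH_g)/q_k$ when $k\in I_g$. Substituting into row $k$ of (4) gives (5).

We now use induction on $k$. Suppose that the rows before $k$ of $P$ and of all $H_g$ are uniquely determined, nonnegative, and have sums at most one. Since $P_k$ is supported below $k$, (5) involves only those rows. It therefore has the unique solution
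$$P_k=q_ke_{k-1}^\top\sum_{m\ge0}\Big(\sum_{g\ni k}\alpha_gH_g\Big)^m .$$
This row is nonnegative, with sum at most $q_k\sum_m(1-q_k)^m=1$. It determines row $k$ of each $H_g$ and completes the induction.

The recursion for $H_g$ is the first-step equation for hitting probabilities. The formula for $R$ follows from $(I-P)^{-1}_{kj}=\nu_{kj}$. ∎

We record two consequences. Put $\mathbf a=Re_1$. Multiplying (4) by $R$ gives $RD=I-\bar H$, so
$$\mathbf a=\mathbf 1-\bar H\mathbf 1,\qquad R_{kj}=1-\sum_{l=j}^k\bar H_{kl}\ge1-\lambda\quad(j\le k).\tag{6}$$
Also $R_{kj}>0$ for $j\le k$, since $P_{k,k-1}\ge q_k$.

Next define
$$\mathcal H(Y)=\sum_g\alpha_gH_gYH_g^\top .$$
The entry $\mathcal H(Y)_{kl}$ depends only on the entries $Y_{k'l'}$ with $k'\le k$ and $l'\le l$. The coefficient of $Y_{kl}$ is at most $1-q_k$. Thus $\mathcal H$ has spectral radius less than one, and
$$(1-\mathcal H)^{-1}Y=\sum_{m\ge0}\mathcal H^m(Y)\ \ge\ Y\qquad\text{whenever }Y\ge0 .\tag{7}$$

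Let $\pi_t=\sum_{g:\,t(g)=t}\alpha_gH_g\mathbf 1$. Define $B,Z,V$ by
$$B=\mathbf a\mathbf a^\top+\mathcal H(B),\qquad Z=\mathcal H(Z+J),$$
$$V=\sum_t\pi_t\pi_t^\top+\sum_g\alpha_gH_g\big(V+J-\pi_{t(g)}\mathbf 1^\top-\mathbf 1\pi_{t(g)}^\top\big)H_g^\top .\tag{8}$$
The coefficients of Theorem 5.1 are
$$a=R_{K1},\qquad b=B_{KK},\qquad \zeta=Z_{KK},\qquad \Delta=b+V_{KK}-1 .$$

**Lemma A.2 (High-dimensional limit).** *Equation (4) has a solution, and (1) holds. Let $Q_k$ project onto the orthogonal complement of the features in $S_k$, and let $A=Q_K\cdots Q_1$. Then $\operatorname{tr}A/p\to a$ in probability and $\mathbb E\|A\|_F^2/p\to b$. For a fixed task order, the realized error has variance $O(1/p)$.*

*Proof.* Divide features and labels by $\sqrt p$, so that $x_i\sim\mathcal N(0,I_p/p)$. Fix the task order, and let $\Theta$ be the Gram matrix of the ground truths. For random quantities, $O(\cdot)$ refers to every fixed $L^m$ norm, with constants that may depend on the schedule.

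*Step 1: deleting one sample.* Let $\Phi_{kj}=Q_k\cdots Q_j$ for $j\le k$, and $\Phi_{kj}=0$ otherwise. Put $\hat R_{kj}=\operatorname{tr}\Phi_{kj}/p$. Write
$$w_k-w_{k-1}=\sum_ic_{ik}x_i,\qquad c_{ik}=0\text{ for }i\notin S_k .$$
A superscript $i$ means that sample $i$ is deleted from every step. The iterate $w_k$ is the projection of $w_{k-1}+c_{ik}x_i$ onto the constraints of $S_k\setminus\{i\}$. By induction,
$$w_k-w_k^i=\sum_j\Phi^i_{kj}x_ic_{ij}.\tag{9}$$
Define $R^i_{kj}=x_i^\top\Phi^i_{kj}x_i$ and $r_{ik}=y_i-x_i^\top w_k^i$. For $i$ in group $g$, imposing its constraints in (9) gives
$$c_i=\Gamma_g(R^i)\,r_i .\tag{10}$$

*Step 2: moment bounds.* The contraction $\Phi^i_{kj}$ is independent of $x_i$ and differs from $\Phi_{kj}$ by a matrix of rank at most $K$. Concentration of Gaussian quadratic forms gives $R^i-\hat R=O(p^{-1/2})$.

Each $pR^i_{kk}$ is chi-squared with $(q_k+o(1))p$ degrees of freedom. Since $R^i$ is triangular, $\Gamma_g(R^i)=O(1)$ and $\Gamma_g(R^i)-\Gamma_g(\hat R)=O(p^{-1/2})$.

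For an $s\times p$ standard Gaussian matrix $X$ with $p-s\ge4$, and for $u\ge1$,
$$\Pr\Big(\|X^\dagger\|\ge \frac{ue\sqrt p}{p-s+1}\Big)\le u^{-(p-s+1)}$$
(Halko et al., 2011, Proposition 10.4). Hence the minimum-norm interpolator of each $S_k$ has norm $O(1)$. As $w_k$ is this interpolator plus $Q_kw_{k-1}$, we get $\|w_k\|=O(1)$, and likewise $\|w_k^i\|=O(1)$. It follows that $r_i$, $c_i$ and $\|w_k-w_k^i\|$ are $O(p^{-1/2})$.

*Step 3: traces.* Apply (10) with zero labels to the process that starts from an arbitrary vector just before step $j$. This gives
$$\Phi_{kj}-\Phi_{k-1,j}=\delta_{kj}I_p-\sum_i\sum_l\Gamma_{g(i)}(R^i)_{kl}\,x_ix_i^\top\Phi^i_{lj}.$$
Taking normalized traces and using Step 2,
$$\Big(D+\sum_g\alpha_g\Gamma_g(\hat R)\Big)\hat R\to I\quad\text{in probability}.$$
The matrix $\hat R$ is bounded and $\hat R_{kk}\to q_k$. Every subsequential limit in distribution therefore solves (4) almost surely. By Lemma A.1 the solution is unique, so $\hat R\to R$ in probability.

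*Step 4: correlations.* Pass to a subsequence along which $\mathbb E\langle w_k,w_t^*\rangle\to(m_t)_k$ and $\mathbb E\langle w_k,w_l\rangle\to\Sigma_{kl}$. For a sample $i$ of task $t$, integrating over that sample gives
$$p\,\mathbb E[r_i\,x_i^\top w_s^*]\to\Theta_{ts}\mathbf 1-m_s,\qquad p\,\mathbb E[r_{ik}\,x_i^\top w_l^i]\to(\mathbf 1m_t^\top-\Sigma)_{kl},$$
$$p\,\mathbb E[r_ir_i^\top]\to\Sigma_t:=\Sigma-m_t\mathbf 1^\top-\mathbf 1m_t^\top+(\Theta_{tt}+\sigma^2)J .$$

Take the inner product of $w_k-w_{k-1}=\sum_ic_{ik}x_i$ with $w_s^*$ and with $w_l$. By (9), $x_i^\top w_l=x_i^\top w_l^i+(R^ic_i)_l$. Steps 2 and 3 and Hölder's inequality allow us to replace $R^i$ by $R$, so
$$Dm_s=\sum_g\alpha_g\Gamma_g(\Theta_{t(g)s}\mathbf 1-m_s),\qquad D\Sigma=\sum_g\alpha_g\Gamma_g\big(\mathbf 1m_{t(g)}^\top-\Sigma+\Sigma_{t(g)}H_g^\top\big).$$
By (4), these become
$$m_s=\sum_t\Theta_{ts}\pi_t,\qquad \Sigma=\sum_t\pi_tm_t^\top+\sum_g\alpha_gH_g\Sigma_{t(g)}H_g^\top .$$
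The solution is unique because $1-\mathcal H$ is invertible. Hence the limits exist and are linear in $(\Theta,\sigma^2)$.

In both settings of Section 3, the mean of $\Theta$ is $\rho$ times the all-ones matrix plus $1-\rho$ times the identity. It therefore suffices to evaluate three cases, using $\sum_t\pi_t=\mathbf 1-\mathbf a$.

- For the all-ones Gram matrix and $\sigma=0$, we get $m_t=\mathbf 1-\mathbf a$ and $\Sigma_t=B$. The error is $b$. Here $w_K-w^*=-Aw^*$, so rotation invariance gives $b=\lim\mathbb E\|A\|_F^2/p$.
- For $\Theta=I_T$ and $\sigma=0$, we get $m_t=\pi_t$ and $\Sigma=V$. The error is $V_{KK}+1-2(1-a)/T$.
- For $\Theta=0$ and $\sigma=1$, we get $\Sigma=Z$. The error is $\zeta$.

Combining these with weights $\rho$, $1-\rho$ and $\sigma^2$ gives (1).

*Step 5: concentration.* By independence, $(w_K^i-w_t^*)^\top\Phi^i_{Kj}x_i=O(p^{-1/2})$. By (9), deleting one sample changes $\|w_K-w_t^*\|^2$ by $O(1/p)$. The Efron–Stein inequality gives variance $O(1/p)$. ∎

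The next identity, modelled on the fluctuation–dissipation relation of statistical physics, supplies the reference matrix. Define
$$F=R+R^\top+\bar H+\bar H^\top-I,$$
$$W_{gh}(Y)=H_gH_hYH_g^\top+H_gYH_h^\top H_g^\top-H_gYH_h^\top .$$

**Lemma A.3 (Balance identity).** *The diagonal entries of $F$ equal one. With sums over ordered pairs of groups,*
$$(1-\mathcal H)(B+Z-F)=\mathcal H(J_0)+\sum_{g,h}\alpha_g\alpha_hW_{gh}(I),\tag{11}$$
$$(1-\mathcal H)(B+V-F)=\mathcal H(J_0)-\sum_{g\sim h}\alpha_g\alpha_hW_{gh}(J_0)+\sum_{g\not\sim h}\alpha_g\alpha_hW_{gh}(I).\tag{12}$$

*Proof.* The first claim follows from $R_{kk}=q_k$ and $\bar H_{kk}=1-q_k$. We use the identities
$$\Gamma_g(R+R^\top)\Gamma_g^\top=\Gamma_g+\Gamma_g^\top,\qquad D+D^\top=DD^\top+e_1e_1^\top .$$
Add (4) to its transpose, then multiply by $R$ on the left and by $R^\top$ on the right. This gives
$$(1-\mathcal H)(R+R^\top)=\mathbf a\mathbf a^\top+(I-\bar H)(I-\bar H)^\top .$$
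Consequently,
$$(1-\mathcal H)F=\mathbf a\mathbf a^\top+\bar H\bar H^\top+\mathcal H(I-\bar H-\bar H^\top)=\mathbf a\mathbf a^\top+\mathcal H(I)-\sum_{g,h}\alpha_g\alpha_hW_{gh}(I).$$
By definition, $(1-\mathcal H)B=\mathbf a\mathbf a^\top$ and $(1-\mathcal H)Z=\mathcal H(J)$. Expanding $\pi_t$ in (8) gives
$$(1-\mathcal H)V=\mathcal H(J)-\sum_{g\sim h}\alpha_g\alpha_hW_{gh}(J).$$
Subtraction proves both identities. ∎

From now on, write $\ell_g=\max I_g$ and $\nu_j=\nu_{Kj}$.

**Lemma A.4 (Pairs of groups).** *For all groups $g,h$, we have $W_{gh}(I)\ge0$. If $\ell_g\in I_h$, then*
$$\big(W_{gh}(I)+W_{hg}(I)\big)_{KK}\ge2\nu_{\ell_g}^2 .$$
*If $I_g\subseteq I_h$, then $W_{gh}(Y)+W_{hg}(Y)=2H_gYH_g^\top$ for every $Y$.*

*Proof.* The matrix $H_gH_h$ describes running the chain until it enters $I_g$, and from there until it enters $I_h$. Let $j\in I_g\cap I_h$. If the chain first enters either set at $j$, this procedure ends at $j$. Hence
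$$(H_gH_h)_{kj}\ge\max\{(H_g)_{kj},(H_h)_{kj}\}.$$
Every summand in
$$W_{gh}(I)_{kl}=\sum_{j\in I_g\cap I_h}\Big[(H_gH_h)_{kj}(H_g)_{lj}+(H_g)_{kj}(H_gH_h-H_h)_{lj}\Big]\tag{13}$$
is therefore nonnegative.

For the second claim, take $k=l=K$ and $j=\ell_g$. Put $x=(H_g)_{Kj}=\nu_j$ and $y=(H_h)_{Kj}$. The summand for $W_{gh}$ is at least $2x^2-xy$, and the summand for $W_{hg}$ is at least $xy$.

If $I_g\subseteq I_h$, the strong Markov property gives $H_gH_h=H_hH_g=H_g$. Substitution proves the last claim. ∎

To measure entanglement, let $\eta_g=\sum_{j<\ell_g}(H_g)_{Kj}$. Let $N_j$ be the sum of $\alpha_g\alpha_h$ over unordered pairs $g\not\sim h$ that are both used at step $j$, at least one of them for the last time. Put
$$\Xi=\sum_g\alpha_g\eta_g+\sum_j\frac{\nu_jN_j}{q_j},\qquad \omega=\min_{j\le k}R_{kj}>0 .$$

**Lemma A.5 (Entanglement).** *Every task-level schedule satisfies*
$$a_0-a\le\Xi,\qquad \Xi\ge\omega^3\sum_{\{t,s\}\ \mathrm{entangled}}\mu_t\mu_s .$$
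*If no two tasks are entangled, then every row of every $H_g$ has at most one nonzero entry, and $a=a_0$.*

*Proof.* In a task-level schedule, each $I_g$ is an initial segment of the steps that use task $t(g)$.

*First inequality.* Fix a step $j$. Split the mass of task $t$ at this step into $u_t$, which is used again later, and $d_t$, which is not. Let $u=\sum_tu_t$. Then
$$q_j=1-u-\sum_td_t,\qquad N_j=\sum_td_t(u-u_t)+\sum_{t<s}d_td_s .$$
Define
$$\phi_j=\prod_t\Big(1-\frac{d_t}{1-u_t}\Big),\qquad \varepsilon_j=\sum_{g\ni j,\ \ell_g>j}\alpha_g(H_g)_{Kj}.$$
The factors belonging to each task telescope over the steps, so $\prod_j\phi_j=a_0$. With the convention $R_{K,K+1}=1$, (6) gives
$$R_{K,j+1}=R_{Kj}+\bar H_{Kj}=\nu_j(1-u)+\varepsilon_j .\tag{14}$$

Use $\prod_t(1-x_t)\le1-\sum_tx_t+\sum_{t<s}x_tx_s$ for $x_t\in[0,1]$, together with $(1-u_t)(1-u_s)\ge1-u$. This yields
$$\phi_j(1-u)-q_j\le\sum_td_t\frac{u-u_t}{1-u_t}+\sum_{t<s}d_td_s\le\frac{N_j}{q_j}.$$
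Thus $\phi_jR_{K,j+1}-R_{Kj}\le\varepsilon_j+\nu_jN_j/q_j$. Since $\sum_j\varepsilon_j=\sum_g\alpha_g\eta_g$,
$$a_0-a=\sum_j\phi_1\cdots\phi_{j-1}\big(\phi_jR_{K,j+1}-R_{Kj}\big)\le\Xi .\tag{15}$$

*Second inequality.* Let $g_t$ be the group present at every use of task $t$. Its mass is $\mu_t$. Label each entangled pair so that the last use $\ell$ of $t$ is no later than the last use of $s$.

If $s$ is used at $\ell$, the pair contributes $\mu_t\mu_s$ to $N_\ell$, and $\nu_\ell/q_\ell\ge\omega$.

Otherwise $s$ has consecutive uses $j<\ell<k$ with $j\ge\min I_{g_t}$. By (5),
$$P_{kj}\ge q_k\sum_{h\ni k}\alpha_h(H_h)_{k-1,j}.$$
The term $h=g_s$ equals $q_k\mu_s\nu_{k-1,j}\ge q_k\mu_s\omega$. A chain that reaches $k$, jumps to $j$ and then visits $\min I_{g_t}$ is counted by $\eta_{g_t}$. Since $\nu_kq_k\ge\omega$, task $s$ contributes at least $\omega^3\mu_s$ to $\eta_{g_t}$.

These contributions add over $s$. The chain jumps across $\ell$ at most once, and tasks with the same pair $(k,j)$ give different terms in the bound on $P_{kj}$. Summing over $t$ proves the inequality.

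*No entanglement.* In this case every step uses one task. Let $k^-$ be the previous use of the task of step $k$, if there is one. We prove by induction on $k$ that:

- (i) $P_k$ is supported on $\{k-1,k^-\}$;
- (ii) row $k$ of $H_g$ is supported on the largest element of $I_g\cap[1,k]$, and is zero if this set is empty.

For $h\ni k$, the induction hypothesis shows that rows $k-1$ and $k^-$ of $H_h$ are supported on $k^-$. If $k^-$ does not exist, row $k-1$ is zero. The series for $P_k$ in Lemma A.1 gives (i).

For (ii), suppose that the chain jumps across that largest element $j$. By (i), it jumps between consecutive uses of a task $s\ne t(g)$. Then $t(g)$ is used within the span of $s$, so $s$ is not used within the span of $t(g)$. The chain has therefore jumped across all of $I_g$ and never enters it.

By (ii), every $\varepsilon_j$ is zero. With one task per step, (14) gives $\phi_jR_{K,j+1}=R_{Kj}$. The identity in (15) then gives $a=a_0$. ∎

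## B Proof of Theorems 5.1 and 5.2

Formula (1) is Lemma A.2. It remains to bound the coefficients.

**Bounds on $b$.** Suppose that a step uses previously unseen samples of mass $\beta$. Its projection reduces norms at least as much as the projection for those samples alone, which is independent of the past. The step therefore multiplies the expected squared Frobenius norm by at most $1-\beta+o(1)$. This gives $b\le e^{-\lambda}$ in general, and $b\le a_0$ for task-level schedules. For no rehearsal, $b=a_0$.

By (6),
$$(1-\mathcal H)(\mathbf a\mathbf 1^\top-B)=\sum_g\alpha_g(\mathbf a-H_g\mathbf a)(H_g\mathbf 1)^\top .$$
Here $\mathbf a_k/q_1$ is the probability of visiting step $1$ from $k$. The quantity $(H_g\mathbf a)_k/q_1$ is the probability of doing so through $I_g$. Hence the right side is nonnegative, and (7) gives $b\le a$.

**Bound on $\zeta$.** The right side of (11) is nonnegative by Lemma A.4. By (7), $b+\zeta\ge F_{KK}=1$.

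**Bound on $\Delta$ for general schedules.** Put $V'=V-\sum_t\pi_t\pi_t^\top$. Since $0\le\pi_t\le\alpha\mathbf 1$, (8) gives
$$(1-\mathcal H)V'=\sum_g\alpha_gH_g\Big[(\mathbf 1-\pi_{t(g)})(\mathbf 1-\pi_{t(g)})^\top+\sum_{s\ne t(g)}\pi_s\pi_s^\top\Big]H_g^\top\ge(1-\alpha)^2\mathcal H(J).$$
Thus $V_{KK}\ge(1-\alpha)^2\zeta\ge(1-2\alpha)(1-b)$, which gives $\Delta\ge-2\alpha(1-b)$.

**Bound on $\Delta$ for task-level schedules.** Within a task, the sets $I_g$ are nested. Let $u_g$ be the mass of the groups $h\sim g$ with $I_h\supsetneq I_g$, and put $\theta_g=1-\alpha_g-2u_g$. We have $\alpha_g+u_g\le\alpha$. The mass condition gives $u_g<1-\alpha$, so $\theta_g>0$.

By Lemma A.4, the right side of (12) equals
$$U:=\sum_g\alpha_g\theta_gH_gJ_0H_g^\top+\sum_{g\not\sim h}\alpha_g\alpha_hW_{gh}(I)\ \ge\ 0 .$$
Moreover, $(H_gJ_0H_g^\top)_{KK}\ge2\nu_{\ell_g}\eta_g$. By (7) and Lemma A.4,
$$\Delta\ \ge\ U_{KK}\ \ge\ 2\sum_g\alpha_g\theta_g\nu_{\ell_g}\eta_g+2\sum_j\nu_j^2N_j\ \ge\ 0 .\tag{16}$$

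If two tasks are entangled, Lemma A.5 gives $\Xi>0$. Some $\eta_g$ or $N_j$ is then positive, so $\Delta>0$.

If no two tasks are entangled, each row of $H_g$ has at most one nonzero entry. The diagonal of $H_gYH_g^\top$ then depends only on the diagonal of $Y$. Different tasks share no step, so (13) gives $W_{gh}(I)=0$ for $g\not\sim h$. Hence $U$ and all $\mathcal H^m(U)$ have zero diagonal, and $\Delta=0$. Lemma A.5 gives $a=a_0$. This proves Theorem 5.1. ∎

**Proof of Theorem 5.2.** Since $2\rho-1+2(1-\rho)/T=1-2G^*$, substituting $a\ge b$ and $\zeta\ge1-b$ in (1) gives
$$G\ge b+(1-b)(2G^*+\sigma^2)+(1-\rho)\Delta .$$
The two bounds on $\Delta$ give the two barriers.

No rehearsal has $a=b=a_0$ and $\Delta=0$. For $\sigma=0$, its error is therefore $G_0=a_0+2G^*(1-a_0)$. Every task-level schedule then satisfies
$$G-G_0\ge(2G^*-1)(a_0-b)\ge-a_0 .\tag{17}$$
This completes the proof. ∎

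## C Proof of Lemma 5.3

For $T=2$, the load condition gives $\alpha\le1/6$, so $\kappa\ge8/15>1/2$. For $T\ge3$, it gives $\alpha\le(T-2)/T^2\le1/8$, so $\kappa\ge\frac2T\cdot\frac67>\frac1T$. Thus $c_0>0$.

By (6), $\nu_j\ge(1-\lambda)/q_j\ge\kappa/q_j$. Since $q_{\ell_g}\le1-\alpha_g-u_g$,
$$\theta_g\nu_{\ell_g}\ge(1-\lambda)\Big(1-\frac{u_g}{1-\alpha_g-u_g}\Big)\ge(1-\lambda)\Big(1-\frac{\alpha}{1-\alpha}\Big)=\kappa .$$
Hence (16) gives $\Delta\ge2\kappa\Xi$. Lemma A.5 and $\omega\ge1-\lambda$ now give
$$\Delta-\frac2T(a_0-a)\ge2\Big(\kappa-\frac1T\Big)\Xi\ge c_0\sum_{\{t,s\}\ \mathrm{entangled}}\mu_t\mu_s .$$
This proves the lemma. ∎

## D Proof of Proposition 5.4 and Theorem 5.5

Write $q=1-\alpha$. Without entanglement, either two spans are disjoint, or one lies strictly between consecutive uses of the other task. After idle steps are removed, the schedule is therefore a concatenation of blocks
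$$\mathcal D_t,\ \mathcal U_1,\ \mathcal M_t,\ \dots,\ \mathcal U_r,\ \mathcal M_t\qquad(r\ge0).$$
The $\mathcal U_i$ are nonempty schedules of the same kind on disjoint sets of later tasks.

Let $A'$ be the product of projections for any such subschedule, with coefficients $a',b'$. Its law is invariant under orthogonal conjugation. Hence there are scalars $c_1,c_2$ such that, for all symmetric $Y$,
$$\mathbb E[A'YA'^\top]=c_1Y+c_2\frac{\operatorname{tr}Y}{p}I_p .$$
Taking $Y=I_p$ gives $c_1+c_2\to b'$. For a unit vector $\xi$, taking $Y=\xi\xi^\top$ gives $c_1+c_2/p=\mathbb E(\xi^\top A'\xi)^2$. By invariance, $\xi$ may be taken uniform on the sphere, so this tends to $a'^2$.

We apply this identity with $Y$ equal to the product of the preceding projections times its transpose, which is independent of $A'$. It shows that $b$ is multiplicative under concatenation.

Inside a block, the range of $Y$ is orthogonal to the features in $\mathcal M_t$. Appending $\mathcal U_i,\mathcal M_t$ therefore multiplies $\mathbb E\operatorname{tr}Y$ by $c_1+(1-\mu)c_2+o(1)$. If $\mathcal U_i$ has coefficients $a_i,b_i$, the block has
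$$b=q\prod_{i=1}^r\big(\mu a_i^2+(1-\mu)b_i\big).\tag{18}$$

By Lemma A.5, a subschedule with $m$ tasks has $a=q^m$. The ratio $x=b/a^2$ is thus multiplicative under concatenation. For a block it equals
$$q^{-1}\prod_i\psi(b_i/a_i^2),\qquad \psi(x)=\mu+(1-\mu)x .$$
For reverse rehearsal on $m$ tasks, it satisfies $x_m=\psi(x_{m-1})/q$ with $x_0=1$. Hence
$$x_m=1+\frac\alpha qs_m,\qquad s_m=\sum_{j=0}^{m-1}\gamma^j,\qquad \gamma=\frac{1-\mu}q .$$
This is the formula for $b_{\rm rev}$. It equals $a_0$ at $\mu=0$ and decreases strictly in $\mu$.

To prove minimality, note that $s_{i+j}=s_i+s_j+(\gamma-1)s_is_j$. For $i,j\ge1$, this gives
$$(1+cs_i)(1+cs_j)>1+cs_{i+j}\qquad\text{whenever }c>\gamma-1=\frac{\alpha-\mu}q .$$
Both $c=\alpha/q$ and $c=(1-\mu)\alpha/q$ qualify. Therefore
$$x_ix_j>x_{i+j},\qquad \psi(x_i)\psi(x_j)>\psi(x_{i+j}).$$
Since $\psi$ is increasing, induction on $T$ gives $b/a^2\ge x_T$. Equality requires a single block with one subschedule that is itself optimal. This is reverse rehearsal. Its error follows from (3), with $\Delta=0$ and $a=a_0$. ∎

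**Proof of Theorem 5.5.** Part 1 follows from Proposition 5.4. For part 2, the first term in (3) is nonnegative because $b\le a_0$, and Lemma 5.3 bounds the second. The condition in part 3 is equivalent to $2G^*\ge1$, so (17) applies. ∎

## E Proof of Theorem 5.6

Consider a fixed-buffer schedule with $N_{\rm ent}$ entangled pairs. For $\lambda\le\lambda_T$, equation (3) and Lemma 5.3 give
$$G-G_{\rm rev}\ge(2\rho-1)(b-b_{\rm rev})+(1-\rho)c_0\mu^2N_{\rm ent}.\tag{19}$$

### E.1 Proof under Condition 1

If $N_{\rm ent}=0$, Proposition 5.4 applies. Otherwise, note that $b\ge1-\lambda$, since $A$ fixes the orthogonal complement of all features. Condition 1 then makes the right side of (19) positive. ∎

### E.2 Proof under Condition 2

We expand $b$ in the group masses, with bounds that do not depend on the length of the schedule.

**Lemma E.1.** *Fix the sets $I_g$. As a function of the masses, $b$ extends holomorphically to the complex ball $\sum_g|z_g|<1/8$, where $|b|\le3$.*

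*Proof.* We use the maximum absolute row sum as the matrix norm. Let row $k$ of $E_g$ be the unit vector at the largest element of $I_g\cap[1,k]$, or zero if there is none. Then $\|E_g\|\le1$ and $E_gH_g=E_g$.

The matrix $Y=D^{-1}\Gamma_g$ satisfies $E_gY=Y$, and $H_g=(I-\bar H)Y$. Thus $E_g=(I-E_g\bar H)Y$. For nonnegative masses in the ball, $\|\bar H\|<1/8$, and so
$$H_g=\Psi_g(\bar H),\qquad \Psi_g(X):=(I-X)(I-E_gX)^{-1}E_g .$$

On the set $\|X\|\le1/4$, the map $\Psi_g$ is bounded by $5/3$ and is $4$-Lipschitz. For complex $z$ in the ball, $X\mapsto\sum_gz_g\Psi_g(X)$ maps this set into itself and contracts by a factor $1/2$. Its fixed point is a uniform limit of holomorphic iterates. This extends $\bar H$, the $H_g$ and $\mathbf a=\mathbf 1-\bar H\mathbf 1$ holomorphically.

The entries of $\mathbf a$ have modulus at most $5/4$. In the maximum-entry norm, $\mathcal H$ has norm at most $\frac18(5/3)^2=25/72$. The series $b=\sum_m\mathcal H^m(\mathbf a\mathbf a^\top)_{KK}$ therefore converges uniformly and is bounded by $3$. ∎

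Split each task into a stored group of mass $\mu$ and an unstored group of mass $\alpha-\mu$. Treat these $2T$ masses as variables, and put $f(z)=b(z)-b_{\rm rev}(z)$. Then $|f|\le6$ on the ball. Setting a variable to zero deletes the corresponding group from both schedules.

Call a pair of tasks $t<s$ *missed* if $t$ is not used at or after the entry of $s$. Let $N_{\rm miss}$ count these pairs. Call a pair *bad* if it is missed or entangled. If $t<s$ is not bad, the span of $s$ lies strictly between consecutive uses of $t$.

**Terms that vanish.** Restrict the schedule to a set of tasks with no bad pair. The spans are then nested in order of arrival, so the restriction is reverse rehearsal up to idle steps. Restricted to the unstored groups, both schedules are a single pass up to idle steps.

In both cases $f$ vanishes for nonnegative masses, and hence on the corresponding complex coordinate subspace. Every monomial of $f$ therefore involves both tasks of some bad pair, and at least one stored group.

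**Terms of degree at most two.** Restrict either schedule to two groups $g,h$ with $t(g)\le t(h)$. There are three cases.

- If $g$ is not used at or after the entry of $h$, then $b=(1-z_g)(1-z_h)$.
- If some step uses both groups, then $b=1-z_g-z_h$.
- Otherwise the restriction begins $g,h,g$, up to idle steps. The computation leading to (18) gives $(1-z_g)(1-z_h)(1-z_gz_h)$ for these three steps. Later projections cannot increase this value, and $b\ge1-z_g-z_h$. Hence $b=1-z_g-z_h+O(\|z\|^3)$.

Only missed pairs distinguish the two schedules at this order. At the actual masses, the terms of $f$ of degree at most two sum to $\alpha\mu N_{\rm miss}$.

**Terms of higher degree.** We use the standard estimate for monomials on an $\ell_1$ ball (cf. Lempert, 1999). For a multi-index $m$ of degree $d$, Cauchy's inequality with radii approaching $m_g/(8d)$ bounds the coefficient of $z^m$ by
$$\frac{6(8d)^d}{\prod_gm_g^{m_g}}\le6(8e)^d\frac{d!}{\prod_gm_g!}.$$

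The multinomial coefficient counts ordered sequences of $d$ groups. Weight each sequence by the product of its masses. The sequences containing two given tasks have total weight at most $d^2\alpha^2\lambda^{d-2}$. Given the task at each position, a fraction at most $d\mu/\alpha$ of the weight contains a stored group.

The terms of degree $d$ therefore have total modulus at most
$$6(8e)^dd^3\lambda^{d-2}\alpha\mu\,(N_{\rm miss}+N_{\rm ent}).$$
Put $C_1=6(8e)^3\sum_{d\ge3}d^32^{3-d}$. For $\lambda\le1/(16e)$, summing over $d\ge3$ gives
$$b-b_{\rm rev}\ge\alpha\mu N_{\rm miss}-C_1\lambda\alpha\mu\,(N_{\rm miss}+N_{\rm ent}).\tag{20}$$

**Conclusion.** Take $C=4C_1$. Condition 2 and $\rho>1/2$ give $C_1\lambda\le1/8$. In particular, $\lambda\le1/(16e)$ and $c_0\ge1/2$. Condition 2 also gives $C_1\lambda\alpha\mu\le(1-\rho)\mu^2/4$.

Substituting (20) into (19) and using $2\rho-1\le1$, we obtain
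$$G-G_{\rm rev}\ \ge\ \frac{(2\rho-1)\alpha\mu}{2}N_{\rm miss}+\frac{(1-\rho)\mu^2}{4}N_{\rm ent}.$$
The right side is positive unless there is no bad pair, in which case the schedule is reverse rehearsal. ∎

### E.3 Sharpness of Condition 2

Let $\mu=\alpha$ and $\lambda<1$. Concurrent rehearsal then projects onto nested affine subspaces, so its final model equals that of a single step on all the data. Lemma A.2 with $K=1$ gives
$$a=b=1-\lambda,\qquad \Delta=\frac{\lambda(\lambda-\alpha)}{1-\lambda}.$$
By Proposition 5.4, uniformly in $T\ge2$,
$$b_{\rm rev}=(1-\alpha)^{2T-1}\big(1+(T-1)\alpha\big)=1-\lambda+\frac{T(T-1)(2T-1)}3\alpha^3+O(\lambda^4).$$
The cubic term is at least $\lambda^3/4$. Since $1-\lambda\le a_0$, equation (1) gives, for $\rho>1/2$,
$$G^{(\mathrm{concurrent})}-G_{\rm rev}\le-(2\rho-1)\Big(\frac{\lambda^3}4-O(\lambda^4)\Big)+(1-\rho)\frac{\lambda^2}{1-\lambda}.$$
This is negative when $1-\rho\le\lambda/5$ and $\lambda$ is sufficiently small. ∎
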